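# On transportation sets with a single integer variable and nearly maximal extension complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed-integer sets obtained from a transportation problem with $n$ arcs by requiring the flow on one arc to be integer. We show that, for suitable graphs and suitable rational data of $O(n)$ bits each, every linear extended formulation of the convex hull has at least $2^{n/(\log n)^c}$ inequalities, where $c$ is an absolute constant. Since $2^{n+1}$ inequalities always suffice, the exponent is optimal up to a polylogarithmic factor.

*Keywords:* mixed-integer programming, extended formulations, network flows, cut-set inequalities.

## 1 Introduction

Di Summa [8] determined the convex hull of every mixed-integer set that has a single integer variable and a totally unimodular matrix with at most two nonzero entries per row. These sets belong to a family studied by Conforti et al. [6]. The description has one rounding inequality for each suitable cycle of a graph, and it rests on the fact that split cuts suffice when only one variable is integer [7]. We study the transposed structure, with two nonzero entries per column, where cuts take the place of cycles. In both cases linear optimization is easy: one solves the linear relaxation and then tries the two nearest values of the integer variable. This suggests that the convex hull might have a small extended formulation.

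The formulation of Balas [4] has size proportional to the range of the integer variable, which can be exponential. Hildebrand, Oertel and Weismantel [13] showed that one integer variable can create exponentially many facets, and left open whether their example has a compact extended formulation. Cevallos, Weltge and Zenklusen [5] proved that, with a fixed number of integer variables, the convex hull can be approximated within relative distance $\delta$ in size polynomial in $1/\delta$ and in the number of constraints. They deduced that the matching polytope and other hard polytopes cannot be modeled compactly with few integer variables (see also [14]). Thus the exponential lower bounds of [19, 20] do not settle the exact question.

We show that, in the worst case, one integer variable is almost as bad as it can be, even for a transportation problem. Additional variables then improve on the list of all vertices by at most a polylogarithmic factor in the exponent.

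Several ideas in the proof come from earlier work.

- Writing rectangles as nonnegative combinations of conjunctions goes back to [11, 16]. Exponents that are linear, or nearly so, were obtained for other problems in [15, 19]. As reported in [19], cells of vertices are used to encode equations in a 2026 preprint of OpenAI on matchings.
- The size of the coefficients in Sherali–Adams proofs was studied in [10]. Formal non-integer counts appear in [12], and closures of small sets in [1].
- Our matrix is built from a cyclic expander code [2, 21], in the spirit of [18].
- Lemma 3 is the depth-robust graph construction of [9], in the form used in [3].

Section 2 states the result and outlines the argument, and Section 3 contains the proof. For polyhedral terminology and mixed-integer rounding, see [17].

## 2 The lower bound

Let $(V^+\cup V^-,E)$ be a directed graph in which every arc goes from a *supply node* in $V^+$ to a *demand node* in $V^-$. Given rational numbers $a_v\ge0$ and an arc $e^*$, define
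$$X:=\{x\in\mathbb R^E_+:\ x(\delta(v))=a_v \text{ for every node } v,\ \ x_{e^*}\text{ integer}\}.$$
The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear extended formulation of $Q$.

**Theorem 1** *There is a constant $c$ such that, for every sufficiently large $n$, some set $X$ of the above form, with at most $n$ arcs and with numbers $a_v$ of $O(n)$ bits, satisfies*
$$\operatorname{xc}(\operatorname{conv}(X))\ \ge\ 2^{\,n/(\log n)^c}.$$

For comparison, let $P$ be any polytope defined by equations and $n$ inequalities, and require one variable to be integer. Every vertex of the mixed-integer hull lies on a vertex or an edge of $P$, and each such face contains at most two of them. So the hull has at most $2^{n+1}$ vertices, and its extension complexity is at most $2^{n+1}$.

We use one family of valid inequalities. Suppose that $e^*$ enters a node set $S$, and that the demand of $S$ exceeds its supply by $\gamma+f$, with $\gamma$ integer and $0<f<1$. The flow entering $S$ is at least $\gamma+f$, and mixed-integer rounding gives
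$$\tfrac1f\,x\big(\delta^{\rm in}(S)\setminus\{e^*\}\big)+x_{e^*}-\gamma-1\ \ge\ 0. \tag{1}$$
These are the cut analogues of the cycle inequalities of [8]. We also use the factorization theorem of Yannakakis [22]: if $\operatorname{xc}(Q)\le r$, then the matrix of slacks of any valid inequalities at any points of $Q$ is a sum of $r+1$ nonnegative matrices of rank one.

The proof starts from a sparse system that is infeasible by an exponentially small amount $f$, but looks feasible on all small sets of rows. We add variables that switch this system off whenever $x_{e^*}>\gamma$, and encode everything in a network. A small factorization cannot separate the case $x_{e^*}=\gamma$ from the case $x_{e^*}>\gamma$. Hence its relevant terms are too small to detect an infeasibility of size $f$.

The construction is partly probabilistic. We make no claim about semidefinite formulations or about the sets of [8].

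## 3 Proof of the result

Throughout, $h$ is a large integer and "polylog" stands for a quantity bounded by a fixed power of $\log h$. For a set $T$ of rows of a matrix, $N(T)$ is the set of columns with a nonzero entry in $T$. The *negative mass* of a signed measure is the sum of the absolute values of its negative weights.

### 3.1 A barely infeasible system

**Lemma 2** *There is a constant $c_0$ with the following property. Let $L:=\lfloor h/(\log h)^{c_0}\rfloor$, $q:=2^h-1$ and $f:=\lfloor 2^{-10L}q\rfloor/q$. Then there exist*

- *an integer system $Ay\ge b$ with $k\le h\cdot\mathrm{polylog}$ rows and $\|b\|_\infty\le1$, such that all rows and columns of $A$ have $\ell_1$-norm $O(\log h)$;*
- *a row vector $w\in[0,1]^k$ with $qw$ integer, $wA=0$ and $wb=f$;*
- *an integer $Y\le2^{\mathrm{polylog}}$ and a signed measure $\mu$ of total mass $1$ on $\mathcal Y:=\{y\text{ integer}:\|y\|_\infty\le Y\}$,*

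*such that the following holds. For every set $T_0$ of at most $L$ rows, the marginal of $\mu$ on $N(T_0)$ is within $\ell_1$-distance $2^{-h^2}$ of a signed measure that has negative mass at most $3f$ and is supported on solutions of the inequalities in $T_0$.*

*Proof.* Write $\mathrm e(t):=\exp(2\pi it)$.

*Step 1: the system.* There is a constant $\eta>0$ such that, for all large $d$ divisible by 4, some $0/1$ matrix $H$ of size $d\times d/4$ has the following property. Every nonempty set of at most $\eta d$ rows has exactly one $1$ in some column. Indeed, let each row draw five random columns for its ones. A set of $t$ rows that fails draws at most $5t/2$ distinct columns, so the expected number of such sets is at most $\binom dt\binom{d/4}{\lfloor5t/2\rfloor}(10t/d)^{5t}\le (O(t/d))^{3t/2}$. For small $\eta$ these bounds add up to less than 1.

Choose $d=\Theta(\log h)$ and $g_1,\dots,g_d\in\{0,\dots,h-1\}$ with $|\sum_i\mathrm e(g_it/h)|\le\eta d/2$ for $t=1,\dots,h-1$. By Hoeffding's inequality, a random choice works. Let $\Gamma$ be the bipartite multigraph on $\mathbb Z_h\times\{0,1\}$ in which edge $(i,j)$ joins $(j,0)$ to $(j+g_i,1)$, for $1\le i\le d$ and $j\in\mathbb Z_h$.

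The matrix $A$ has a *code row* for each edge of $\Gamma$. It also has a *pool row* for each vertex of a hypercube with $M$ vertices, where $3dh/2\le M\le3dh$. Its columns are as follows:

(a) for each vertex of $\Gamma$ and each $l\le d/4$, a column with entry $H_{il}$ in every row $(i,j)$ incident with that vertex;

(b) for each $(i,j)$, a column with entry $2$ in row $(i,j)$ and entry $-1$ in row $(i,j+1)$;

(c) for each edge of the hypercube, a column with entries $1$ and $-1$ at its ends.

Each column of type (a) or (b) is also assigned a pool row of its own, where it gets one more entry, defined next.

The $d/2$ equations $\sum_iH_{il}n_i=0$ and $\sum_iH_{il}2^{h-g_i}n_i=0$ have an integer solution $(n_1,\dots,n_d)$ with greatest common divisor 1. Let $w_{(i,j)}$ be the fractional part of $2^jn_i/q$, and let $w_p:=1$ for every pool row $p$. Since $2^h\equiv1\pmod q$, the $w$-weighted sum of the code entries of any column is an integer. We put its negative in the pool row assigned to the column. Then $wA=0$, and all rows and columns have $\ell_1$-norm at most some $\Delta=O(\log h)$. The added entries in columns of type (b) are $0$ or $-1$.

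Choose $N_i\in\{0,\dots,q-1\}$ with $\sum_in_iN_i\equiv qf\pmod q$, and let $b_{(i,j)}$ be the $j$-th binary digit of $N_i$. The code rows contribute to $wb$ the value $f$ plus an integer between $0$ and $dh$. Setting $b_p=-1$ on that many pool rows, and $b_p=0$ on the others, gives $wb=f$.

For a set $R$ of rows, let $\partial R$ be the set of columns that have exactly one nonzero entry in $R$, this entry being $\pm1$. We claim that
$$|\partial R|\ge|R|/(8d)\qquad\text{whenever }|R|\le h. \tag{2}$$
Let $R_1$ and $R_2$ be the code rows and the pool rows in $R$. At most $t:=2|R_1|/(\eta d)$ vertices of $\Gamma$ meet more than $\eta d$ edges of $R_1$. By the expander mixing lemma, these vertices span at most $dt^2/(4h)+\eta dt/4\le3|R_1|/4$ edges. So at least $|R_1|/(4d)$ vertices meet between $1$ and $\eta d$ edges of $R_1$, and each of them gives a column of type (a) in $\partial R_1$. At most $|R_2|$ of these columns have their pool row in $R_2$. On the other hand, at least $|R_2|$ edges of the hypercube leave $R_2$. Hence $|\partial R|\ge\max\{|R_1|/(4d),|R_2|\}$, which gives (2).

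*Step 2: closures.* Fix $T_0$ with $|T_0|\le L$. Let $T$ be a largest set of at most $h$ rows with $|\partial T\setminus N(T_0)|\le|T|/(16d)$, and let $K:=N(T_0)\cup N(T)$. By (2), $|T|\le16d\Delta L$. Put
$$\kappa:=\Delta^{\lceil16d\Delta\ln h\rceil},\qquad \ell:=\lceil\log_2(2\kappa)\rceil.$$
We fix $c_0$ so large that $|T|\le h/2$ and $5\ell|K|\le h/2$.

Let $R$ be a nonempty set of at most $h/2$ rows outside $T$. Since $\partial(R\cup T)\setminus N(T_0)\subseteq(\partial T\setminus N(T_0))\cup(\partial R\setminus K)$, the maximality of $T$ gives
$$|\partial R\setminus K|>|R|/(16d). \tag{3}$$
In particular $T_0\subseteq T$. For $t\in\mathbb R/\mathbb Z$, let $|t|$ denote the distance from $t$ to the nearest integer. We need two facts.

(i) *Let $\chi$ be a row vector with entries in $\mathbb R$ or in $\mathbb R/\mathbb Z$. Suppose that $|(\chi A)_e|\le\epsilon$ for all $e\notin K$, and that $|\chi_v|\le\epsilon$ for all but at most $h/2$ rows outside $T$. Then $|\chi_v|\le\kappa\epsilon$ for all $v\notin T$.*

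Let $R$ be the set of rows outside $T$ that exceed the current bound, which is initially $\epsilon$. By (3), a fraction at least $1/(16d\Delta)$ of them have a column in $\partial R\setminus K$. These rows satisfy $\Delta$ times the current bound. After $\lceil16d\Delta\ln h\rceil$ rounds, $R$ is empty.

(ii) *There is a pool row $p_0\notin T$ such that every real $\psi$ with $\psi_{p_0}=0$ and $|(\psi A)_e|\le\epsilon$ for all $e\notin K$ satisfies $|\psi_v|\le4\kappa M\epsilon$ for all $v\notin T$. If $T_0=\emptyset$, any pool row will do.*

Delete the edges in $K$ from the hypercube. The components with at most $M/2$ vertices contain at most $2|K|$ vertices in total. Take $p_0$ in the remaining component, on which $|\psi_p|\le M\epsilon$. Let $\psi^*:=\max_{v\notin T}|\psi_v|$. For all but $3\ell|K|$ code rows $(i,j)$, the columns of type (b) indexed by $(i,j),\dots,(i,j+\ell-1)$ lie outside $K$ and have their pool rows in that component. Each of these columns gives $|2\psi_{(i,j')}-\psi_{(i,j'+1)}|\le2M\epsilon$, so $|\psi_{(i,j)}|\le2M\epsilon+2^{-\ell}\psi^*$. By (i), $\psi^*\le\kappa(2M\epsilon+2^{-\ell}\psi^*)\le2\kappa M\epsilon+\psi^*/2$.

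*Step 3: the measure.* Put $\lambda:=(4\kappa Mk\Delta)^{10}$, $\sigma:=\lambda^3$ and $Y:=\lambda^4$. Call a quantity *negligible* if it is $O(e^{-\lambda})$. For integer $t$ let $\rho(t):=\sigma^{-1}e^{-\pi t^2/\sigma^2}$, and for an integer vector $y$ let $\rho(y):=\prod_e\rho(y_e)$. By Poisson summation,
$$\hat\rho(\xi):=\sum_t\rho(t)\mathrm e(t\xi)=\sum_{l\in\mathbb Z}e^{-\pi\sigma^2(\xi+l)^2}.$$
This function is positive, exceeds 1 only negligibly, and is $O(e^{-\lambda^2})$ when $|\xi|>\lambda^{-2}$.

Call $\chi\in(\mathbb R/\mathbb Z)^k$ *sparse* if $|\chi_v|\le1/\lambda$ for all but at most $h/2$ rows. Define $\bar e(\chi):=M^{-1}\sum_p\mathrm e(-\chi_p)$, where $p$ runs over the pool rows. If $\chi$ is sparse, then $|\bar e(\chi)-1|\le1/d$. Let $\Omega$ be the set of points $\chi=\chi'+tw$ with $\chi'$ sparse, $|t|\le1/8$ and $|\arg\bar e(\chi)|\le1/10$. Using the principal branch of the power, define
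$$\mu_0(y):=10\pi\,\rho(y)\int_\Omega\mathrm e\big(\chi(Ay-b)\big)\,\bar e(\chi)^{-f}\,d\chi .$$
This is real because $\Omega=-\Omega$, and it does not depend on $T_0$. Its $\ell_1$-norm outside $\mathcal Y$ is negligible. We let $\mu$ be its restriction to $\mathcal Y$, normalized to total mass 1.

We compute the marginal on $K$. Let $r:=A_Ky_K-b$, so that $r_T$ is the vector of slacks of the rows in $T$. Summing over the coordinates outside $K$ produces the factor $\prod_{e\notin K}\hat\rho((\chi A)_e)$. This factor is negligible unless $|(\chi A)_e|\le\lambda^{-2}$ for all $e\notin K$.

In the latter case (i) shows that $|\chi'_v|\le\kappa/\lambda$ outside $T$. Regard these entries as real numbers. Their products with the columns outside $K$ are smaller than $1/2$ in absolute value, and hence at most $\lambda^{-2}$. Subtracting $\chi'_{p_0}w$ and applying (ii), we get $\chi=\psi+tw$ with $|t|\le1/4$ and
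$$\psi\in\Psi:=\{\psi:\ \psi_{p_0}=0,\ |\psi_v|\le1/\lambda\text{ for all }v\notin T\}.$$

For each $\psi\in\Psi$, the values $|t|\le1/4$ with $\psi+tw\in\Omega$ form an interval of length $1/(10\pi)$. The map $(\psi,t)\mapsto\psi+tw$ is injective and preserves measure, since $w_{p_0}=1$. Moreover the integrand does not depend on $t$: the first factor gains $\mathrm e(-tf)$ and the second gains $\mathrm e(tf)$. So, up to a negligible error in $\ell_1$, the marginal of $\mu_0$ is
$$\rho(y_K)\int_\Psi\mathrm e(\psi r)\,\bar e(\psi)^{-f}\prod_{e\notin K}\hat\rho((\psi A)_e)\,d\psi. \tag{4}$$

Let $V$ be the set of rows outside $T\cup\{p_0\}$. Let $A'$ be the submatrix with rows $V$ and columns outside $K$, and let $\Sigma:=A'A'^{\top}$. By (ii), $\|\Sigma^{-1}\|\le\lambda^{1/5}$. We make three changes in (4), each with negligible error:

- replace $\bar e^{-f}$ by $\sum_{j\le\lambda}\binom{-f}j(\bar e-1)^j$, which is at most $2^{\lambda+1}$ in absolute value for all real $\psi$;
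- replace the product by $\exp(-\pi\sigma^2\psi_V\Sigma\psi_V^\top)$;
- let $\psi_V$ range over $\mathbb R^V$; the added region contributes $O(2^\lambda e^{-\lambda^3})$.

Write $\bar e-1=M^{-1}\sum_{p\in T}\mathrm e(-\psi_p)+\vartheta$, where $\vartheta:=M^{-1}\sum_{p\notin T}\mathrm e(-\psi_p)-1$. The truncated series becomes $\sum_uP_u(\vartheta)\,\mathrm e(-\psi_Tu)$, where $u$ runs over nonnegative integer vectors and the $P_u$ are polynomials. Integration over $\psi_T$ selects $u=r_T$. For $\psi_V$, define
$$G(r_V):=\int_{\mathbb R^V}\mathrm e(\psi_Vr_V)\exp(-\pi\sigma^2\psi_V\Sigma\psi_V^\top)\,d\psi_V=G(0)\exp(-\pi r_V^\top\Sigma^{-1}r_V/\sigma^2)>0.$$
Completing the square in each monomial of $P_{r_T}(\vartheta)$, we find that (4) has become
$$\mu'(y_K):=\rho(y_K)\,G(r_V)\;\mathbb E\,P_{r_T}(\tilde\vartheta).$$
Here $\psi_V$ is Gaussian with density proportional to $\exp(-\pi\sigma^2\psi_V\Sigma\psi_V^\top)$. The variable $\tilde\vartheta$ is obtained from $\vartheta$ by multiplying each $\mathrm e(-\psi_p)$, $p\in V$, by $\exp(2\pi(\Sigma^{-1}r_V)_p/\sigma^2)$. Note that $\mu'(y_K)=0$ unless $r_T\ge0$.

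We keep only the points with $\|y_K\|_\infty\le Y$. For them $\|\Sigma^{-1}r_V\|/\sigma^2\le1/\lambda$. So $|\tilde\vartheta|\le3$ always, and $|\tilde\vartheta|\le1/4$ except with probability $e^{-\lambda^2}$. Hence $\mathbb E|\tilde\vartheta|^l\le2\cdot4^{-l}$ for $l\le\lambda$. Since $|\binom{-f}j|\le f$ for $j\ge1$, there are numbers $\epsilon_u$, independent of $y_K$, with
$$\big|\mathbb E P_u(\tilde\vartheta)-\mathbf 1_{u=0}\big|\le\epsilon_u,\qquad\sum_u\epsilon_u\le2f\sum_{j\ge1}\Big(\frac{|T|}M+\frac14\Big)^j\le f. \tag{5}$$

Let $Z_u$ be the sum of $\rho(y_K)G(r_V)$ over the points with $r_T=u$. Reversing the last two changes above shows that, up to a negligible error,
$$Z_u=\int_\Psi\mathrm e(-\psi b-\psi_Tu)\prod_e\hat\rho((\psi A)_e)\,d\psi ,$$
where the product is now over all columns. By (i) and (ii) for $T_0=\emptyset$, the product is negligible unless $|\psi_v|\le4\kappa M\lambda^{-2}$ for all $v$. In that case $\mathrm e(-\psi b)=1+o(1)$. The integral of the product is at least $\lambda^{-O(k)}$, as one sees from the region $\|\psi\|_\infty\le\lambda^{-4}$. Therefore $Z_0\ge\lambda^{-O(k)}$ and $Z_u\le2Z_0$ for all $u$.

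By (5), $\mu'$ is within $\ell_1$-distance $2fZ_0$ of a nonnegative measure of mass $Z_0$. After normalization its negative mass is at most $3f$, and the negligible errors are below $2^{-h^2}$. Passing to the marginal on $N(T_0)\subseteq K$ completes the proof. □

### 3.2 Switching the system off

Call the elements of $J:=\{L+1,\dots,3L\}$ *positions*.

**Lemma 3** *There is a directed graph on $J$, with degrees $O(\log^2L)$ and with all arcs going from larger to smaller positions, that has the following property. Every $U\subseteq J$ is contained in a set $U^+$ with $|U^+|\le48|U|$ such that any two positions outside $U^+$ are joined by a directed path avoiding $U$.*

*Proof.* For $i<j$, include the arc $j\to i$ with probability $\min\{1,C\log L/(j-i)\}$, where $C$ is a large constant. With high probability the degrees are $O(\log^2L)$. A union bound over at most $2L\cdot3^t$ choices for each $t$ also gives the following. If two subsets of an interval of length $t$ have at least $t/24$ elements each, and one lies above the other, then some arc joins them.

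Let $U^+$ be the union of the intervals in which $U$ has density at least $1/24$. A minimal subcover covers each point at most twice, so $|U^+|\le48|U|$.

Let $j\notin U^+$. We claim that, in every interval with largest element $j$, at least $3/4$ of the positions can be reached from $j$ while avoiding $U$. This is clear for length $t=1$. For $t\ge2$ it holds for the upper $\lceil t/2\rceil$ positions by induction. Among the lower $\lfloor t/2\rfloor$ positions, fewer than $t/24$ lie in $U$, and fewer than $t/24$ receive no arc from a reachable upper position. Since $t/12\le\lfloor t/2\rfloor/4$, the claim follows.

Symmetrically, if $i\notin U^+$ and $i<j$, then at least $3/4$ of the positions in $[i,j]$ reach $i$ while avoiding $U$. The two sets intersect. □

Let $J^+:=\{2L+1,\dots,3L\}$, and write $\langle z\rangle:=\sum_{j\in J^+}4^jz_j$ for $z\in\{0,1\}^{J^+}$. Assign to each row $v$ of $A$ a position $j(v)\le2L$, using each position at most $\lceil k/L\rceil$ times. Let $B:=\Delta Y+1$, and consider the system
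$$A_vy+B\varphi_{j(v)}+s_v\ \ge\ b_v,\qquad v=1,\dots,k, \tag{6}$$
$$2\sum_{i\to j}\varphi_i-\varphi_j+\zeta_j-\beta_j\ \ge\ 0,\qquad j\in J. \tag{7}$$
Here $y\in\mathcal Y$, $s_v\in\{0,\dots,B\}$, and the variables $\varphi_j,\zeta_j,\beta_j$ are binary. The variables $\zeta_j,\beta_j$ are present only for $j\in J^+$.

Multiply (6) by $w_v$ and (7) by $4^j$, and add up. The variables $y$ cancel. The coefficient of $\varphi_i$ is at most $Bk+\frac23\,4^i-4^i\le0$. So the sum has the form
$$\sum_vw_vs_v+\langle\zeta\rangle-\langle\beta\rangle-(\text{a nonnegative combination of the }\varphi_j)\ \ge\ f. \tag{8}$$

### 3.3 The network

We first break (6)–(7) into short equations. Write $y_e+Y$ and $s_v$ in binary, and subtract from each inequality a slack variable, also written in binary. Multiply the constant term by a new bit, and record the equation that sets this bit to 1. Expand the coefficients in binary and move the negative terms to the other side. Each side is then a sum of polylog terms $2^i\xi$, where $\xi$ is a bit and $i\le\mathrm{polylog}$.

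While two terms $2^i\xi_1$ and $2^i\xi_2$ occur on the same side, replace them by $2^i\xi_3+2^{i+1}\xi_4$, with new bits $\xi_3,\xi_4$, and record the equation $\xi_1+\xi_2=\xi_3+\xi_4+\xi_4$. The number of terms stays constant and an exponent never disappears, so this stops after polylog steps. Finally, record the equations that equate the coefficients of equal powers of 2 on the two sides.

We have recorded $N\le h\cdot\mathrm{polylog}$ equations. Each has the form
$$(\text{sum of positive terms})-(\text{sum of negative terms})=t,\qquad t\in\{0,\pm1\},$$
with at most five terms, each of them a bit. Every bit occurs in polylog equations. A solution of (6)–(7) determines values of all bits that satisfy these equations. The bits in the equations derived from one inequality depend only on the variables of that inequality.

Each original equation is a linear combination of the recorded ones. After changing signs, we can therefore give the recorded equations nonnegative *weights* so that they add up to
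$$\sum_\xi c_\xi\,\xi=f,$$
which is (8) with the weighted slack variables subtracted. The weights are multiples of $1/q$ and are at most $4^{3L}2^{\mathrm{polylog}}$. We have $c_\xi\le0$, except for the bits $\zeta_j$ and the bits of the $s_v$.

Let $m=\mathrm{polylog}$ be an integer, to be fixed in Section 3.5. For each recorded equation we create a *cell* of nodes. It has $m$ supply nodes plus one for each negative term, and $m$ demand nodes plus one for each positive term. For all these nodes, $a_v$ is the weight of the equation. We use the following notions.

- A *wiring* of the cell assigns distinct supply nodes to the negative terms and distinct demand nodes to the positive terms. It also matches the remaining $m$ supply nodes with the remaining $m$ demand nodes.
- A *selection* is a set of $\lfloor m/2\rfloor$ supply nodes and $\lfloor m/2\rfloor+t$ demand nodes of the cell, where $t$ is the right-hand side of the equation.
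- A *state* is a $0/1$ labeling of the terms that satisfies the equation. A cell has at most 32 states.

A wiring and a selection *realize* a state if no matched pair is separated by the selection, and the node of a term is selected exactly when its label is 1. Every selection realizes every state together with some wiring. A *state vector* $\omega$ specifies a state for each cell. Different occurrences of a bit need not have the same label in $\omega$.

There are a few more nodes. A supply node $o^+$ has supply $\sum_{c_\xi>0}c_\xi$. For $j\in J^+$, a node $t_j$ has demand $4^j=-c_{\beta_j}$. A node $o^-$ has demand $\sum|c_\xi|$, taken over the other bits with $c_\xi<0$. Finally, a supply node $p^+$ and a demand node $p^-$ both have $a_v=\sum_{j\in J^+}4^j$. The integer arc is $e^*:=(o^+,p^-)$.

Given $z\in\{0,1\}^{J^+}$ and a wiring $\tau$ of all cells, we define a flow $x(z,\tau)$. Each matched pair carries the weight of its cell. For each bit $\xi$, the demand of the nodes assigned to its occurrences exceeds their supply by $c_\xi$. These nodes exchange flow according to a fixed plan that does not depend on $\tau$, and the difference is handled as follows:

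- if $c_\xi>0$, it is sent by $o^+$, except that for $\xi=\zeta_j$ with $z_j=1$ it is sent by $p^+$;
- if $c_\xi<0$, it is sent to $o^-$, except that for $\xi=\beta_j$ it is sent to $t_j$.

The arc $e^*$ carries $\langle z\rangle$, and $p^+$ sends the rest of its supply to $p^-$. Let $E$ be the set of arcs used by these flows. Then every $x(z,\tau)$ belongs to $X$. Since an arc between two cells requires them to share a bit, $|E|\le h\cdot\mathrm{polylog}$. All data have $O(h)$ bits.

Let $S$ consist of one selection in each cell, and let $\alpha\in\{0,1\}^{J^+}$. The node set
$$S\cup\{p^+,p^-\}\cup\{t_j:\alpha_j=1\}$$
has net demand $\langle\alpha\rangle+f$, so it gives an inequality (1). Its slack at every $x(z,\tau)$ is at most $2^{20L}$.

If $\tau$ and $S$ realize $\omega$, this slack depends only on $z$, $\alpha$ and $\omega$. We denote it by $\operatorname{sl}(z,\alpha,\omega)$. It is a sum of functions that each depend on the states of at most two cells.

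Suppose now that $\omega$ comes from a solution of (6)–(7) with $\zeta=z$ and $\beta=\alpha$. Then the nodes assigned to a bit all lie on the same side of the cut. Apart from $e^*$, flow enters only from $o^+$, at the bits of the $s_v$ that equal 1. Hence
$$\operatorname{sl}(z,\alpha,\omega)=\frac1f\sum_vw_vs_v+\langle z\rangle-\langle\alpha\rangle-1. \tag{9}$$

### 3.4 From functions of wirings to conjunctions

Expectations and norms in this subsection refer to uniform distributions, and $\|\cdot\|$ is the $L^2$-norm.

**Lemma 4** *Fix a cell and a state. For a function $g$ of the wiring and a selection $S$, let $K_Sg$ be the average of $g$ over the wirings that realize the state together with $S$. Then $\mathbb E_SK_Sg=\mathbb Eg$ and $\mathbb E_S(K_Sg-\mathbb Eg)^2\le\varepsilon^2\|g\|^2$, where $\varepsilon=O(m^{-1/8})$.*

*Proof.* By symmetry, the uniform distribution on realizing pairs has uniform marginals. This gives the first claim. For the second, consider the Markov chain that moves from a selection to a random realizing wiring, and then to a random realizing selection. It suffices to show that its norm on functions of mean zero is $O(m^{-1/4})$.

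The chain chooses afresh which matched pairs are selected. The number $j$ of pairs that are dropped has a hypergeometric distribution $(p_j)$ with variance at most $m$. Given $j$, symmetry shows that the chain exchanges $j$ uniformly random supply nodes and, independently, $j$ uniformly random demand nodes. So it equals $\sum_jp_j\,T_j^+\otimes T_j^-$, where $T_j^\pm$ averages over the subsets obtained by $j$ exchanges.

The squared Frobenius norm of $T_j^+$ is $1/p_j^+$, where $p_j^+$ is the probability that two independent uniform subsets of the given size differ by $j$ exchanges. Prescribing the membership of at most five nodes in both subsets shows that $p_j^+=\Omega(p_j)$.

The operator $T_j^+$ is symmetric and commutes with all permutations of the supply nodes. Each of its eigenspaces orthogonal to the constants is a representation of the symmetric group with no nonzero vector fixed by the alternating group. Such a representation has dimension at least $m-1$. So the corresponding eigenvalues are $O((mp_j)^{-1/2})$ in absolute value, and the same holds for $T_j^-$.

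The required norm is therefore $O(m^{-1/2}\sum_j\sqrt{p_j})$. If $\bar\jmath$ is the mean of $j$, the Cauchy–Schwarz inequality with weights $1+(j-\bar\jmath)^2/m$ gives $\sum_j\sqrt{p_j}=O(m^{1/4})$. □

A *conjunction* $C$ prescribes the states of some cells, and $|C|$ is the number of these cells. We set $C(\omega)=1$ if $\omega$ agrees with $C$, and $C(\omega)=0$ otherwise.

**Lemma 5** *Let $F\ge0$ be a function of the wiring of all cells. For every choice $S$ of selections there are numbers $F_S(C)\ge0$ such that:*

- *for every $\omega$, the average of $F$ over the wirings that realize $\omega$ together with $S$ equals $\sum_CF_S(C)\,C(\omega)$;*
- *for every $C$, $\big(\mathbb E_SF_S(C)^2\big)^{1/2}\le(7\varepsilon)^{|C|}\|F\|$.*

*Proof.* We use induction on the number of cells. The case of no cells is trivial. For a state $a$ of the first cell, let $F^a$ be the average of $F$ over the wirings of that cell that realize $a$ together with its selection $S_1$. This is a function of $S_1$ and of the other wirings. Put $F^{\min}:=\min_aF^a$ and $D^a:=F^a-F^{\min}\ge0$.

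By Jensen's inequality, $\|F^{\min}\|\le\|F^a\|\le\|F\|$. By Lemma 4, every $F^a$ is within distance $\varepsilon\|F\|$ of the average of $F$ over all wirings of the first cell. Hence $\|D^a\|\le(1+\sqrt{32})\,\varepsilon\|F\|\le7\varepsilon\|F\|$.

For each fixed $S_1$, apply the induction hypothesis to $F^{\min}$ and to each $D^a$. The conjunctions obtained from $F^{\min}$ leave the first cell free. To those obtained from $D^a$, add the requirement that the first cell has state $a$. □

### 3.5 Conclusion

For a conjunction $C$, let $U(C)$ be the set of positions $j$ such that $\varphi_j$ occurs in an inequality of (6)–(7) from which a cell of $C$ was derived. Let $U^+(C)$ be the set given by Lemma 3, and let
$$T(C):=\{v:\ j(v)\in U^+(C)\}.$$
Both $|U^+(C)|$ and $|T(C)|$ are at most $|C|\cdot\mathrm{polylog}$. So we can fix a constant $c_1>c_0$ such that $D:=\lfloor h/(\log h)^{c_1}\rfloor$ has the following properties:

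- $D\le L/16$, and there are at most $2^{L/8}$ conjunctions with $|C|\le D$;
- each of these conjunctions satisfies $|U^+(C)|\le L/8$ and $|T(C)|\le L$.

Put $\theta:=(N/D)^2$. This is polylog and tends to infinity. We now fix $m=\mathrm{polylog}$ so that $224\,\varepsilon\theta N\le D$.

*Proof of Theorem 1.* We show that $\operatorname{xc}(\operatorname{conv}(X))>2^D$. Since $|E|\le h\cdot\mathrm{polylog}$, the theorem then follows by choosing $h$ as large as $n$ allows.

Suppose that $\operatorname{xc}(\operatorname{conv}(X))\le2^D$. By the factorization theorem, the slack of inequality $(S,\alpha)$ at $x(z,\tau)$ can be written as
$$\sum_{i=1}^rG_i(S,\alpha)\,F_i(z,\tau),\qquad 0\le F_i\le1,\quad0\le G_i\le2^{20L}.$$
Split each $F_i$ according to the dyadic range of its values, grouping together all values up to $2^{-20L}$, and rescale the pieces. We may then assume that $r\le2^{2D}$ and that, for each $i$, either $G_i\le1$ or $F_i$ takes no value in $(0,1/2)$.

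Apply Lemma 5 to each $F_i(z,\cdot)$ and call the coefficients $F_i(z,C)$. They depend on $S$ and lie in $[0,1]$. For all $z,\alpha,\omega$,
$$\operatorname{sl}(z,\alpha,\omega)=\sum_i\sum_CG_i(S,\alpha)\,F_i(z,C)\,C(\omega). \tag{10}$$
For each $z$, the expectation over $S$ of $\sum_{i,C}\theta^{|C|}F_i(z,C)$ is at most $r(1+224\varepsilon\theta)^N\le re^D$. So we can fix $S$ such that at least half of all vectors $\alpha$ satisfy
$$\sum_{i,C}\theta^{|C|}F_i(\alpha,C)\le2^{4D}. \tag{11}$$

Call $\alpha$ *exceptional* if there are $i$ and $C$, with $|C|\le D$, such that $F_i(\alpha,C)>2^{-20L}$ and
$$F_i(\alpha,C)>2F_i(z,C)\quad\text{for every $z$ that agrees with $\alpha$ on $U^+(C)$ and has $\langle z\rangle>\langle\alpha\rangle$.}$$
Fix $i$, $C$ and the digits in $U^+(C)$. List the corresponding exceptional vectors by increasing value of $\langle\alpha\rangle$. The coefficient is more than halved at each step, so the list has at most $20L+1$ members. In total there are at most $r\,2^{L/4}(20L+1)<2^{L-1}$ exceptional vectors. We fix a vector $\alpha$ that satisfies (11) and is not exceptional, and write $G_i:=G_i(S,\alpha)$.

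For $y\in\mathcal Y$, let $\omega(y)$ be the state vector of the solution of (6)–(7) given by
$$\varphi=0,\qquad\zeta=\beta=\alpha,\qquad s_v=\max\{0,\,b_v-A_vy\}.$$
For a function $g$ of the state vector, put $\mu[g]:=\sum_y\mu(y)\,g(\omega(y))$. By Lemma 2:

- $\mu[C]\ge-4f$ whenever $|C|\le L$;
- $|\mu[g]|\le2\|g\|_\infty$ whenever $g$ depends on at most $L$ cells;
- each $s_v$ has $\mu$-expectation at most $2^{-h^2}B$ in absolute value.

By (9), the last property gives
$$\mu[\operatorname{sl}(\alpha,\alpha,\cdot)]=-1+o(1). \tag{12}$$
We now apply $\mu[\cdot]$ to the right-hand side of (10) with $z=\alpha$, and show that the result is at least $-o(1)$.

*Terms with $|C|>L$.* Let $R(\omega)$ be their sum. By (11), $\|R\|_\infty\le2^{24L}\theta^{-L}$. By (10), $R$ is also a sum of functions of at most $L$ cells each. Inclusion–exclusion with respect to a fixed state vector then gives $R=\sum_{|I|\le L}R_I$, where $R_I$ depends only on the cells in $I$ and $\|R_I\|_\infty\le2^L\|R\|_\infty$. Hence
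$$|\mu[R]|\le2\,(eN/L)^L\,2^{25L}\,\theta^{-L}=o(1).$$

*Terms with $D<|C|\le L$.* Such a term contributes only if $F_i(\alpha,C)>0$ and $C(\omega(y))=1$ for some $y\in\mathcal Y$. Then $F_i(\alpha,\tau)>0$ for some wiring $\tau$ that realizes $\omega(y)$ together with $S$. By (9), the slack at $x(\alpha,\tau)$ is at most $kB/f$. Since either $F_i(\alpha,\tau)\ge1/2$ or $G_i\le1$, we get $G_i\le2kB/f$. By (11), these terms contribute at least
$$-4f\cdot(2kB/f)\cdot\theta^{-D}2^{4D}=-o(1).$$

*Terms with $|C|\le D$.* Call $C$ *valid* if $C(\omega(y))=1$ for some $y\in\mathcal Y$ that satisfies $A_vy\ge b_v$ for all $v\in T(C)$. The value $C(\omega(y))$ depends only on the coordinates in $N(T(C))$. So if $C$ is not valid, Lemma 2 gives $|\mu[C]|\le2^{-h^2}$, and all such terms together contribute $o(1)$.

Let $C$ be valid, with $y$ as in the definition. We claim that
$$G_i\,F_i(\alpha,C)\le2\cdot4^{3L+1}\qquad\text{for every } i. \tag{13}$$
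This is clear if $F_i(\alpha,C)\le2^{-20L}$. Otherwise, since $\alpha$ is not exceptional, some $z$ agrees with $\alpha$ on $U^+(C)$ and satisfies $\langle z\rangle>\langle\alpha\rangle$ and $F_i(\alpha,C)\le2F_i(z,C)$.

Let $j^*$ be the largest position where $z$ and $\alpha$ differ. Then $z_{j^*}=1$, $\alpha_{j^*}=0$ and $j^*\notin U^+(C)$. Set $\varphi_j=1$ exactly when $j$ can be reached from $j^*$ by a path avoiding $U(C)$. In particular $\varphi_{j^*}=1$. By Lemma 3, $\varphi_j=1$ for all $j<j^*$ outside $U^+(C)$.

Together with $y$, $s=0$, $\zeta=z$ and $\beta=\alpha$, this is a solution of (6)–(7). Indeed, (6) holds for $v\in T(C)$ by the choice of $y$, and for the other rows because $\varphi_{j(v)}=1$. Inequality (7) holds in each of the following cases:

- if $\varphi_j=0$, because then $z_j=\alpha_j$ or these variables are absent;
- if $j=j^*$, because $z_j-\alpha_j=1$;
- if $\varphi_j=1$ and $j\ne j^*$, because some arc $i'\to j$ has $\varphi_{i'}=1$.

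In every inequality from which a cell of $C$ was derived, all variables have the same values as in the solution that defines $\omega(y)$. So the state vector $\omega'$ of the new solution satisfies $C(\omega')=1$. By (9) and (10),
$$G_i\,F_i(z,C)\le\operatorname{sl}(z,\alpha,\omega')=\langle z\rangle-\langle\alpha\rangle-1\le4^{3L+1},$$
which proves (13).

There are at most $2^{L/4}$ pairs $(i,C)$ with $|C|\le D$, and $f\le2^{-10L}$. So the valid terms contribute at least $-4f\cdot2^{L/4}\cdot2\cdot4^{3L+1}=-o(1)$.

The three estimates together contradict (12). □
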